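# Episode-Wise Safe RL in Linear Constrained MDPs with Multiple Constraints and Adversarial Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning in linear constrained Markov decision processes (CMDPs) when every deployed policy must satisfy the constraints. For one constraint and a fixed initial state, Kitamura et al. (2025) obtained regret $\widetilde O(\xi^{-1}d^{5/2}H^4\sqrt K)$ over $K$ episodes. Here $d$ is the feature dimension, $H$ is the horizon, and $\xi$ is the margin of a safe baseline. They left multiple constraints and adversarial initial states open. We solve both problems and reduce the regret to $\widetilde O(\xi^{-1}dH^3\sqrt K)$, independently of the number of constraints. The algorithm runs in polynomial time, deploys one Markov policy per episode, and does not know $\xi$. It also allows the rewards and constraints to change between episodes. In this protocol, its regret is minimax optimal up to logarithms when action values are bounded by $H$. When rewards and utilities lie in $[0,1]$, it is within a further factor $H^{1/4}$ of optimal.

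## 1 Introduction

A controller that learns on a live system usually has several budgets to respect, and it rarely chooses its starting conditions. A CMDP expresses each budget as a lower bound on an expected total utility. We require **episode-wise safety**: with high probability, every policy deployed during learning meets all the constraints.

In tabular CMDPs, this is possible with $\widetilde O(\sqrt K)$ regret given a baseline $\pi^{\rm sf}$ that is safe with margin $\xi$ [4, 14]. Those algorithms solve linear programs whose size grows with the state space.

Kitamura et al. [12] obtained episode-wise safety in linear CMDPs at a cost independent of the state space. Their algorithm bisects on a scalar multiplier, so it handles one constraint, and their analysis fixes the initial state. They pose both restrictions as open problems. Later algorithms for linear CMDPs [18, 23, 25] allow violations. To our knowledge, [12] remains the best published guarantee in this setting. We therefore ask:

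> *Can a polynomial-time learner keep every policy safe under many constraints and adversarial initial states, and at what regret?*

**Contributions.** We give **Audited Surrogate Planning** (ASP), which improves the main theorem of [12] in three ways (Theorem 2).

1. It handles any number of constraints, and this number does not enter the regret.
2. An adaptive adversary may choose the initial state, reward, constraints and baseline of every episode. The margin is unknown.
3. The regret is smaller by a factor $d^{3/2}H$, up to logarithms.

Section 2 is a bandit warm-up. It shows that adversarial initial states alone force regret of order $d\sqrt K/\xi$, even with two actions. Section 3 develops ASP and lower bounds in the horizon. The main idea is to plan in a **finite MDP with nonnegative transitions on the observed states**. We prove that an accurate model of this kind exists, and we search for one by testing each plan against least squares. Appendix A discusses the earlier ideas we use.

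| Result | Constraints | Adversary chooses | Safe in every episode | Regret, up to logarithms |
|---|---|---|---|---|
| Ghosh et al. [8] | 1 | nothing | No | $d^{3/2}H^2\sqrt K$ |
| Zhou [25] | 1 | nothing | No | $d^{5/2}H^2\sqrt K$ |
| Kitamura et al. [12] | 1 | nothing | Yes | $\xi^{-1}d^{5/2}H^4\sqrt K+\xi^{-2}d^3H^4$ |
| **Theorem 2** | **any** | **whole task** | **Yes** | $\xi^{-1}dH^3\sqrt K$ |
| Lower bound (Appendix D.1) | 1 | initial state | Yes | $\xi^{-1}dH^2\sqrt K$ |
| Lower bound, signals in $[0,1]$ | 2 | reward | Yes | $\xi^{-1}dH^{11/4}\sqrt K$ |
| Lower bound, values in $[-H,H]$ | 2 | reward, utilities | Yes | $\xi^{-1}dH^3\sqrt K$ |

*Table 1: Results for linear CMDPs. The last two rows are Theorem 3.*

**Mathematical notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The map $\mathrm{clip}_c$ projects onto $[-c,c]$, and $\mathbf 1$ is the constant function. The number of actions is $A$. The symbol $\widetilde O$ hides powers of $\ln(dHKA/\delta)$, where $\delta$ is the failure probability.

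## 2 Warm Up: The Price of an Adversarial Context

In each of $K$ rounds, an adversary shows a context $s\in\{\pm1\}^D$. The learner picks a distribution over two actions.

- *Stop* gives reward $0$ and utility $b+\xi$.
- *Go* gives reward $1$ and a Bernoulli utility with mean $\frac12-\theta\langle s,\sigma\rangle/D$.

Here $\sigma\in\{\pm1\}^D$ is unknown, $\theta=D/(8\sqrt K)$, and $b=\frac12+\theta$. A distribution is safe if its expected utility is at least $b$. Regret is measured against the best safe distribution for each context.

Throughout the paper, a learner is **$\delta$-safe** if all its policies are safe with probability at least $1-\delta$, in every environment and against every adaptive adversary.

### 2.1 Technical Challenge: A Lower Bound with Few Actions

The usual $d\sqrt K$ lower bounds use exponentially many actions. They cannot establish optimality of a bound that hides powers of $\ln A$. We obtain the dimension dependence from safety instead. A safe learner must allow for the possibility that the current context is the worst one for the true environment.

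### 2.2 Adversary and Analysis

We state the argument in a form that also applies to CMDPs. Consider environments $P_\sigma$ and tasks $\mathcal T(\sigma)$ indexed by sign vectors, with every task admissible in every environment. A task may also depend on a fresh random label. In the bandit, $\mathcal T(\sigma)$ is the context $s=\sigma$.

Draw $\sigma$ uniformly. Before each round, the **posterior adversary** draws $\tilde\sigma$ with probability proportional to the product of the $P_{\tilde\sigma}$-probabilities of all observed outcomes. It then presents $\mathcal T(\tilde\sigma)$.

**Lemma 1 (Posterior adversary).** *Fix a $\delta$-safe learner and a round $k$.*

*(i) With probability at least $1-2\delta$, the $k$-th policy is safe for its task in both $P_\sigma$ and $P_{\tilde\sigma}$.*

*(ii) Let $\mathbb P_\sigma$ be the law of the interaction, and let $\sigma^{(i)}$ be $\sigma$ with sign $i$ flipped. If $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(i)}})\le1/2$ on average over $(\sigma,i)$, then $\Pr(\tilde\sigma_i\ne\sigma_i)\ge1/4$ on average over $i$.*

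*Proof.* Tasks and actions are generated from the history without using $\sigma$. Thus $\tilde\sigma$ is a posterior sample, and $(\text{history},\tilde\sigma)$ has the same law as $(\text{history},\sigma)$.

In environment $P_\sigma$, another legal adversary behaves identically before round $k$ and then presents $\mathcal T(\sigma)$. The learner's response is safe in $P_\sigma$ with probability at least $1-\delta$. By equality in law, its response to $\mathcal T(\tilde\sigma)$ is safe in $P_{\tilde\sigma}$ with that probability too. Safety in the actual interaction and a union bound give (i).

Any estimate of $\sigma_i$ from the interaction errs with probability at least $\frac12(1-\mathbb E_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}}))$. Pinsker's and Jensen's inequalities give (ii). ∎

In the bandit, assume $\xi\le1/4$ and $K\ge11D^2/\xi^2$, so that $2\theta\le\xi/13$. Flipping one sign changes a Bernoulli mean in $[1/4,3/4]$ by $2\theta/D$. The total divergence is at most $22K\theta^2/D^2\le1/2$.

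Let $\chi$ be the fraction of signs on which $\tilde\sigma$ and $\sigma$ differ. *Go* falls short of $b$ by $2\theta(1-\chi)$ in $P_\sigma$, and by $2\theta$ in $P_{\tilde\sigma}$. By (ii), the optimal policy has expected stopping probability at most $\frac34\cdot\frac{2\theta}\xi$. By (i) with $\delta\le1/16$, the learner's is at least $\frac78\cdot\frac{2\theta}{2\theta+\xi}\ge\frac{13}{16}\cdot\frac{2\theta}\xi$. Summing the difference over rounds proves the following.

**Theorem 1.** *If $\delta\le1/16$, $\xi\le1/4$ and $K\ge11D^2/\xi^2$, every $\delta$-safe learner has expected regret at least $D\sqrt K/(64\xi)$ on some instance.*

Appendix D.1 embeds this bandit in a linear CMDP where only the initial state changes.

## 3 Safe Reinforcement Learning with Multiple Constraints and Adversarial Tasks

An MDP has a finite but arbitrarily large state space $\mathcal S$, $A\ge2$ actions, horizon $H\ge2$, and unknown kernels $P_h$.

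**Policies and value functions.** Policies are randomized and Markov. A *signal* $g=(g_h)$ is a sequence of real functions of $(s,a)$. Its values under $\pi$ are
$$Q_h^{\pi,g}=g_h+P_hV_{h+1}^{\pi,g},\qquad V_h^{\pi,g}=\pi_hQ_h^{\pi,g},\qquad V_{H+1}^{\pi,g}=0,$$
where $\pi_hQ(s)=\sum_a\pi_h(a|s)Q(s,a)$. The transition assumption is that of [12].

**Assumption 1 (Linear MDP).** There is a known $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ and $P_h(y|s,a)=\phi(s,a)^\top\mu_h(y)$. The vector $\mu_h[V]:=\sum_y\mu_h(y)V(y)$ satisfies $\|\mu_h[V]\|_2\le\sqrt d\,\|V\|_\infty$.

**Learning setup.** Before episode $k$, an adversary who knows $P$ and the past reveals a *task*. It consists of an initial state $s_1$, a reward $g^0$, utilities $g^1,\dots,g^m$, thresholds $b_1,\dots,b_m$, and a baseline $\pi^{\rm sf}$. We usually suppress the episode index and write $V^{\pi,j}=V_1^{\pi,g^j}(s_1)$.

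A policy is *safe* if $V^{\pi,j}\ge b_j$ for all $j\in[m]$. The learner deploys a policy $\pi^{(k)}$ and observes a trajectory $(s_h^k,a_h^k)_h$. With $\mathrm{OPT}_k$ the largest reward value of a safe policy for task $k$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(\mathrm{OPT}_k-V^{\pi^{(k)},0}\big).$$

**Assumption 2 (Tasks).** Each $g_h^j$ is a revealed linear function of $\phi$. For a known $B$, we have $|b_j|\le B$ and $|Q_h^{\pi,g^j}|\le B$ for all $\pi,h,j$. For an unknown $\xi\in(0,B]$, we have $V^{\pi^{\rm sf},j}\ge b_j+\xi$ for all $j\in[m]$.

The setting of [12] is the case of one repeated task with $m=1$, signals in $[0,1]$, and $B=H$. We divide all signals, thresholds and $\xi$ by $B$, and **work with $B=1$** until Theorem 2. Then $|g_h^j|\le2$.

### 3.1 Technical Challenge: One Safe Policy from a Signed Model

The least-squares transition estimate has negative weights. Planning with it need not be a convex problem, and for $m>1$ bisection is no longer available. A primal-dual method can return a distribution over policies. However, the policy drawn from it may be unsafe, and the standard conversion to one Markov policy uses unknown occupancy measures.

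There is also a statistical obstacle. An elliptical bonus has order $d^2$ parameters, which costs a factor $\sqrt d$ in the covering argument [11]. Unconstrained methods avoid this cost by comparing their estimates with one fixed optimal value function [10]. Our utility values have no such fixed reference.

ASP addresses the first obstacle with a nonnegative surrogate model, and the second with a random sketch of the bonus.

### 3.2 Algorithm and Analysis

For sufficiently large absolute constants $C_1,C_2,C_3$, chosen in that order, set
$$L=\Big\lceil C_1\ln\frac{dHKA}\delta\Big\rceil,\quad\beta=C_2L\sqrt d,\quad\Gamma=C_3\beta^2dH^2L,\quad\rho=\frac1{\beta^2d^3},\quad\varepsilon=\frac1{100K},$$
$$W=2K\sqrt{H/\rho},\qquad\kappa=\frac\varepsilon{3H^2W\ln A},\qquad\alpha=\frac{\varepsilon\sqrt\rho}{6K^{3/2}}.$$

Write $\phi_h^i=\phi(s_h^i,a_h^i)$. In episode $k$, define
$$\Lambda_h=\rho I+\sum_{i<k}\omega_h^i\phi_h^i\phi_h^{i\top},\qquad w_h(s,a)=\|\phi(s,a)\|_{\Lambda_h^{-1}}.$$
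The new sample receives weight $\omega_h^k=\min\{1,1/(\beta w_h(s_h^k,a_h^k))\}$.

**Definition 1 (Stopping probability).** After seeing the task, draw $G$ uniformly from $\{\pm L^{-1/2}\}^{L\times d}$ and set
$$p_h(s,a)=\min\{1,\,16\beta\|G\Lambda_h^{-1/2}\phi(s,a)\|_2\}.$$
We treat $p$ as an additional signal $g^{m+1}$. Let $e^\pi$ be the probability that a trajectory of $\pi$ in the true MDP would be stopped if each step stopped it with probability $p_h(s_h,a_h)$.

Actual episodes are never stopped. The number $e^\pi$ only measures uncertainty about $\pi$.

**Definition 2 (Surrogate).** Let $\mathcal S_1=\{s_1\}$ and $\mathcal S_h=\{s_h^i:i<k\}$ for $h\ge2$. A *surrogate* is a family $\nu=(\nu_{h,i})_{h<H,\,i<k}$ of vectors in $\mathbb R^d$. Put
$$\nu_h[V]=\sum_{i<k}\nu_{h,i}V(s_{h+1}^i),\qquad\nu_H[V]=0,\qquad\|\nu\|^2=\sum_{h,i}\|\nu_{h,i}\|_{\Lambda_h}^2.$$
It is *valid* if, for all $h<H$, $s\in\mathcal S_h$, actions $a$, and $i<k$,
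$$-\phi(s,a)^\top\nu_{h,i}\le0,\qquad(1-p_h(s,a))\,\phi(s,a)^\top\nu_h[\mathbf 1]\le1.\tag{1}$$
Its values are defined on all of $\mathcal S$ by
$$\hat Q_h^{\pi,j}=g_h^j+(1-p_h)\phi^\top\nu_h[\hat V_{h+1}^{\pi,j}],\qquad\hat V_h^{\pi,j}=\pi_h\hat Q_h^{\pi,j}.$$
We abbreviate $\hat V^{\pi,j}=\hat V_1^{\pi,j}(s_1)$ and $\hat e^\pi=\hat V^{\pi,m+1}$.

On the sets $\mathcal S_h$, a valid surrogate is an ordinary finite MDP that may terminate early. Least squares corresponds to $\nu^{\rm ls}_{h,i}=\omega_h^i\Lambda_h^{-1}\phi_h^i$, which need not be valid.

**Definition 3 (Stationary softmax plan).** Fix a valid $\nu$ and a cap $M\ge1$. Define
$$\gamma_0(\pi)=\hat V^{\pi,0}+24M\hat e^\pi-1,\qquad\gamma_j(\pi)=\hat V^{\pi,j}-3\hat e^\pi-b_j-5\varepsilon\quad(j\in[m]).$$
Let $Z$ be the set of nonnegative $z=(z_0,\dots,z_m)$ with $z_0\le1$ and $\lambda:=\sum_{j=1}^mz_j\le M$. Given $z$, put $z_{m+1}=24Mz_0-3\lambda$ and
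$$Q_h^\kappa=\sum_{j=0}^{m+1}z_jg_h^j+(1-p_h)\phi^\top\nu_h[V_{h+1}^\kappa],\qquad V_h^\kappa(s)=\kappa\ln\sum_a\exp\big(Q_h^\kappa(s,a)/\kappa\big).$$
Let $\pi_h^z(\cdot|s)=\mathrm{softmax}(Q_h^\kappa(s,\cdot)/\kappa)$. We call $z$ *stationary* if
$$(z-z')^\top\gamma(\pi^z)\le\varepsilon\quad\text{for all }z'\in Z,\tag{2}$$
where the inner product runs over coordinates $0,\dots,m$.

---

**Algorithm 1: Audited Surrogate Planning**

Set $N=0$. For $k=1,\dots,K$:

1. Receive the task and draw $G$. Set $M=1+\sqrt{N/\Gamma}$ and $\nu=0$.
2. Repeat at most $1+HK/\alpha^2$ times:
   - If $\nu$ violates an inequality in (1), let the linear functional $\psi$ be its left-hand side.
   - Otherwise, compute a stationary $z$ and let $\bar V_h^j=\mathrm{clip}_3\hat V_h^{\pi^z,j}$. **Accept** $(\nu,z)$ and leave the loop if it passes the *audit*
   $$\|(\nu_h-\nu_h^{\rm ls})[\bar V_{h+1}^j]\|_{\Lambda_h}\le3\beta\quad\text{for all }h<H,\ 0\le j\le m+1.\tag{3}$$
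   If (3) fails at $(h,j)$, let $x$ be the vector inside the norm and set $\psi(\nu')=x^\top\Lambda_h\nu'_h[\bar V_{h+1}^j]/\|x\|_{\Lambda_h}$.
   - Update $\nu\leftarrow\nu-\alpha\nabla\psi/\|\nabla\psi\|$, using the inner product associated with $\|\nu\|$.
3. If a pair was accepted and $\lambda\le M-1$, deploy $\pi^z$. Otherwise, deploy $\pi^{\rm sf}$ and increase $N$ by one.

---

Appendix C defines an event $\mathcal E$ of probability at least $1-\delta$ and proves the next four lemmas.

**Lemma 2 (Planning).** *For valid $\nu$, a stationary $z$ can be computed in time polynomial in $d,H,K,A,m,L$.*

**Lemma 3 (Acceptance).** *On $\mathcal E$, every episode accepts a pair, and the accepted surrogate satisfies $\|\nu\|\le2\sqrt{HK}$.*

**Lemma 4 (Confidence bounds).** *On $\mathcal E$, let $(\nu,z)$ be accepted and $\pi=\pi^z$. For $0\le j\le m$,*
$$|\hat V^{\pi,j}-V^{\pi,j}|\le3\hat e^\pi+4\varepsilon,\qquad\hat e^\pi\le\tfrac32e^\pi+\varepsilon.\tag{4}$$
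*Moreover, every policy $\pi'$ satisfies*
$$z^\top\gamma(\pi)\ge z_0(V^{\pi',0}-1)+\sum_{j=1}^mz_j(V^{\pi',j}-b_j)+\big((12M-\tfrac32)z_0-6\lambda\big)e^{\pi'}-32M\varepsilon.\tag{5}$$

**Lemma 5 (Total uncertainty).** *On $\mathcal E$, the numbers $e_k=e^{\pi^{(k)}}$ satisfy $\sum_ke_k^2\le\Gamma$.*

We work on $\mathcal E$ for the rest of the analysis. Note that $M\le2K$, so $33M\varepsilon\le1$.

#### 3.2.1 Zero Violation and the Number of Baseline Deployments

**Corollary 1 (Zero violation).** *Every deployed policy is safe.*

*Proof.* The baseline is safe by assumption. If $\pi^z$ is deployed, then $\lambda\le M-1$, so increasing $z_j$ by one stays in $Z$ for each $j\in[m]$. By (2), $\gamma_j(\pi^z)\ge-\varepsilon$. By (4), $V^{\pi^z,j}\ge\gamma_j(\pi^z)+b_j+\varepsilon\ge b_j$. ∎

ASP never evaluates the baseline. A large multiplier already shows that the baseline is uncertain, which is why the adversary may choose it freely.

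**Lemma 6 (Logarithmic number of deployments).** *At all times, $N\le181\,\Gamma/\xi^2$ and $M\le15/\xi$.*

*Proof.* At most $37\Gamma/\xi^2$ baseline episodes start with $N<36\Gamma/\xi^2$. In any later baseline episode, $\lambda>M-1\ge6/\xi$. Apply (2) with $z'=0$ and (5) with $\pi'=\pi^{\rm sf}$:
$$\varepsilon\ge z^\top\gamma(\pi^z)\ge-2+\lambda(\xi-6e_k)-32M\varepsilon.$$
Thus $\lambda(\xi-6e_k)\le3$, which gives $e_k\ge\xi/12$. Lemma 5 allows at most $144\Gamma/\xi^2$ such episodes. The bound on $M$ follows from its definition and $\xi\le1$. ∎

#### 3.2.2 Regret Analysis

Consider an episode that deploys $\pi=\pi^z$. We claim that
$$\gamma_0(\pi)\ge\mathrm{OPT}_k-1-66M\varepsilon.\tag{6}$$

If $z_0\le1/2$, increasing $z_0$ by $1/2$ in (2) gives $\gamma_0(\pi)\ge-2\varepsilon$. This implies (6), because $\mathrm{OPT}_k\le1$.

If $z_0>1/2$, the coefficient of $e^{\pi'}$ in (5) is nonnegative, because $\lambda\le M-1$. Take $\pi'$ to be an optimal safe policy, and take $z'=(z_0,0,\dots,0)$ in (2). Then
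$$z_0\gamma_0(\pi)+\varepsilon\ge z^\top\gamma(\pi)\ge z_0(\mathrm{OPT}_k-1)-32M\varepsilon.$$
Dividing by $z_0$ proves (6).

By (6) and (4), the regret of this episode is at most
$$27M\hat e^\pi+70M\varepsilon\le M(41e_k+97\varepsilon).$$
Each baseline episode costs at most $2$, and there are $N\le\sqrt{NK}$ of them. Lemmas 5 and 6 and Cauchy–Schwarz give
$$\mathrm{Regret}(K)\le\frac{15}\xi\big(41\sqrt{K\Gamma}+1\big)+\frac{2\sqrt{181K\Gamma}}\xi\le\frac{660\sqrt{K\Gamma}}\xi.$$
Since $\Gamma=O(d^2H^2L^3)$, restoring $B$ proves our main result.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every policy deployed by ASP is safe and*
$$\mathrm{Regret}(K)\le O\Big(\xi^{-1}B^2dH\sqrt{K\ln^3(dHKA/\delta)}\Big).$$
*For signals in $[0,1]$, this is $\widetilde O(\xi^{-1}dH^3\sqrt K)$, and the baseline is deployed $\widetilde O(\xi^{-2}d^2H^4)$ times.*

Appendix D.2 extends the warm-up across the horizon to prove the following.

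**Theorem 3.** *Let $B=H\ge5$, $\delta\le1/16$, $\xi\le H/2400$ and $K\ge d^2H^{10}/\xi^2$. For an absolute $c>0$, every $\delta$-safe learner has an instance with $m=2$ and $A\le d^2$ on which its expected regret is at least*

*(a) $c\,\xi^{-1}dH^3\sqrt K$, if $d\ge60$;*

*(b) $c\,\xi^{-1}dH^{11/4}\sqrt K$, if $d\ge60\lceil\sqrt H\rceil$, even when all signals are restricted to $[0,1]$.*

**Remark 1 (Tightness).** Part (a) rescales to any $B$, and Theorem 2 with $\delta=1/K$ bounds the expected regret. In this parameter range, the minimax regret under Assumptions 1 and 2 is therefore $\widetilde\Theta(\xi^{-1}B^2dH\sqrt K)$. No separate $\xi^{-2}$ term is needed, since $\min\{K,\xi^{-2}\}\le\sqrt K/\xi$.

**Remark 2 (Running time).** The loop has polynomial length and uses features only at observed states. With Lemma 2, ASP needs $\mathrm{poly}(d,H,K,A,m,\ln(1/\delta))$ arithmetic operations and elementary function evaluations. Evaluating $\pi^z$ at a new state needs only that state's features.

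## 4 Conclusion

Episode-wise safety in linear CMDPs is achievable in polynomial time with many constraints and adversarial initial states. Planning in a nonnegative surrogate produces a single safe Markov policy, and sketching makes the regret linear in $d$.

**Limitations and future work.** For changing tasks with signals in $[0,1]$, a gap of $H^{1/4}$ remains. Our lower bounds use changing tasks, so we do not claim optimality for one repeated task, where variance weighting may improve the dependence on $H$. As in [12], the signals are known. The running time has high degree, and we report no experiments.

## A Related Work

**Safe exploration.** Combining pessimistic constraints with an inflated reward bonus comes from [4, 14, 17]. We take softmax policies with small covers from [7, 12], and the counting of baseline episodes by an elliptical potential from [12]. Lower bounds of order $\sqrt K$ divided by the Slater margin are known for tabular CMDPs with adversarial losses [21, 26]. Ours quantify the dependence on the feature dimension and horizon. They combine Assouad's method with the posterior-sampling identity used in [20].

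**Linear MDPs.** Contracting or redirecting transitions according to uncertainty appears in [5, 16]. The sample weights are those of [9]. Bounding action values rather than per-step rewards, and choosing backups within regression ellipsoids, both appear in [24]. Sketching has been used to accelerate linear bandits [13]. Here it reduces a covering number.

**Planning.** The closest computational idea is that of Liu, Wei and Zhou [15]. They address nonconvex estimates by cutting an outer approximation of the set of policy features, and they output mixtures of policies. We search over transition models and output one Markov policy. Our existence proof uses the importance weights of [22], the search is the relaxation method [3], and the planner is Frank–Wolfe [6].

## B Useful Lemmas

**(F1)** [2] For fixed $x$ and $G$ as in Definition 1, $\frac12\|x\|_2\le\|Gx\|_2\le2\|x\|_2$ with probability at least $1-2\exp(-L/15)$.

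**(F2)** [1, Lemma 11] If $\|x_k\|_2\le1$ and $\Sigma_k=\rho I+\sum_{i<k}x_ix_i^\top$, then $\sum_{k\le K}\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}\le2d\ln(1+K/(\rho d))$.

**(F3)** [19, Lemma D.4] For adapted $X_k\in[0,1]$, with probability at least $1-\delta'$,
$$\sum_{k\le K}\mathbb E[X_k|\mathcal F_{k-1}]\le2\sum_{k\le K}X_k+4\ln(2K/\delta').$$

**(F4)** Fix $t>0$, and let $X_i$ be martingale differences with $|tX_i|\le1$. With probability at least $1-\delta'$, for all $n$,
$$\sum_{i\le n}X_i\le t\sum_{i\le n}\mathbb E[X_i^2|\mathcal F_{i-1}]+\ln(1/\delta')/t.$$
This follows from $\exp(x)\le1+x+x^2$ on $[-1,1]$ and Ville's inequality.

**(F5)** A ball of radius $R$ in an $n$-dimensional normed space has a $t$-cover of size at most $(1+2R/t)^n$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

## C Regret Analysis (Linear CMDP)

Assumption 1 gives $\phi^\top\mu_h[\mathbf 1]=1$, so constants are linear in $\phi$. Applying it to the sign of each coordinate of $\mu_h$ gives
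$$\sum_y\|\mu_h(y)\|_2\le d^{3/2}.\tag{7}$$
For $z\in Z$, we have
$$\zeta:=\sum_{j=0}^{m+1}|z_j|\le\min\{26M,\ (24M+1)z_0+4\lambda\}.\tag{8}$$
Finally, $\|\nu\|\le2\sqrt{HK}$ implies $\sum_i\|\nu_{h,i}\|_2\le W$ by Cauchy–Schwarz.

### C.1 Function Class and Covering

Let $\mathcal V$ consist of the functions
$$s\mapsto\mathrm{clip}_3\sum_a\mathrm{softmax}\big((\ell_1+p\ell_2)(s,\cdot)\big)_a\,(\ell_3+p\ell_4)(s,a).$$
Here each $\ell_i$ is linear in $\phi$ with $\|\ell_i\|_\infty\le R$. Also, $p=\min\{1,\|U\phi\|_2\}$ for some $U\in\mathbb R^{L\times d}$ with $\|U\|_F\le R$. This class is deterministic and contains $\mathbf 1$.

**Lemma 7.** *There is an $R$, polynomial in $d,H,K,\beta,\ln A$, such that $\bar V_h^j\in\mathcal V$ whenever $z\in Z$, $\nu$ is valid, and $\|\nu\|\le2\sqrt{HK}$. For $t\le1$, the class has a sup-norm $t$-cover of log-size $O(dL\ln(R/t))$.*

*Proof.* Validity gives $|\hat V_h^{\pi,j}|\le2H$ and $|V_h^\kappa|\le2H\zeta+1$ on $\mathcal S_h$. Hence $\hat Q_h^{\pi,j}$ and $Q_h^\kappa/\kappa$ have the form $\ell+p_h\ell'$, with both sup norms $O(HKW/\kappa)$. The matrix $U=16\beta G\Lambda_h^{-1/2}$ has Frobenius norm at most $16\beta\sqrt{d/\rho}$. This proves membership.

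Changing $U$ and each $\ell_i$ by at most $t'$ changes the function by at most $(2+R)(1+4R)t'$. Now apply (F5). ∎

The cover does not depend on $m$, because a combination of linear signals is one linear function.

### C.2 Good Events and Proof of Lemma 5

Call a state $s$ *regular at step $h$* if, for every action,
$$\min\{1,8\beta w_h(s,a)\}\le p_h(s,a)\le\min\{1,32\beta w_h(s,a)\}.$$

**Lemma 8 (Good event 1).** *With probability at least $1-\delta/3$, the following holds in all episodes and steps. Every state of $\mathcal S_h$ is regular. From every state-action pair, the next state is irregular with probability at most $\eta:=\varepsilon/(5H)$.*

*Proof.* Condition on the past and the task. By (F1), each state is irregular with probability at most $2A\exp(-L/15)$. Take a union bound over $\mathcal S_h$.

Since $P_h(y|s,a)\le\|\mu_h(y)\|_2$, the second claim holds if the sum of $\|\mu_h(y)\|_2$ over irregular $y$ is at most $\eta$. Apply Markov's inequality and (7) to this sum. The total failure probability is at most $2AKH\exp(-L/15)(K+d^{3/2}/\eta)\le\delta/3$. ∎

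The next lemma shows that some nonnegative model on the observed states obeys the same error bound as least squares.

**Lemma 9 (Good event 2).** *With probability at least $1-\delta/3$, every episode has a surrogate $\nu^\circ$ with $\phi^\top\nu^\circ_{h,i}\ge0$ everywhere and $\|\nu^\circ_{h,i}\|_{\Lambda_h}\le1/\beta$, such that for all $h<H$ and $V\in\mathcal V$,*
$$\|(\nu_h^{\rm ls}-\mu_h)[V]\|_{\Lambda_h}\le\beta-1,\qquad\|(\nu_h^\circ-\mu_h)[V]\|_{\Lambda_h}\le\beta-1.$$

*Proof.* Fix $h$ and drop it from the notation. Ignore states with $\mu(y)=0$, which are never reached. Let $y_i=s_{h+1}^i$ and $P_i(y)=\phi^{i\top}\mu(y)$ for $1\le i<k$. Put $P_0(y)=d^{-3/2}\|\mu(y)\|_2$, which has mass at most one by (7). Define
$$\bar P(y)=\sum_{i=0}^{k-1}P_i(y),\qquad\nu_i^\circ=\frac{\mu(y_i)}{\bar P(y_i)}.$$
Then $\phi(s,a)^\top\nu_i^\circ=P(y_i|s,a)/\bar P(y_i)\ge0$.

*Range and variance.* Fix $v$ with $\|v\|_\Lambda=1$. Put $x=\Lambda v$, $a_i=\omega^i\phi^{i\top}v$ for $i\ge1$, and $a_0=1/\beta$. The choice of weights and the monotonicity of $\Lambda$ give $|a_i|\le1/\beta$. Also, $\sum_{i\ge1}a_i^2\le\|v\|_\Lambda^2=1$. We have
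$$x^\top\mu(y)=\rho v^\top\mu(y)+\sum_{i\ge1}a_iP_i(y),\qquad|\rho v^\top\mu(y)|\le\sqrt\rho\,\|\mu(y)\|_2=a_0P_0(y).$$
Consequently, $F(y)=x^\top\mu(y)/\bar P(y)$ satisfies $|F|\le1/\beta$. Maximizing over $v$ gives the bound on $\|\nu_i^\circ\|_\Lambda$. By Cauchy–Schwarz,
$$\sum_y\bar P(y)F(y)^2\le\sum_y\sum_{i\ge0}a_i^2P_i(y)\le2.$$

Take $F_i=a_iV$ for $\nu=\nu^{\rm ls}$, and $F_i=FV$ for $\nu=\nu^\circ$. In both cases,
$$x^\top(\nu-\mu)[V]\le\sum_{i=1}^{k-1}\big(F_i(y_i)-P_iF_i\big)+\frac3\beta,\qquad|F_i|\le\frac3\beta,\qquad\sum_{i=1}^{k-1}P_iF_i^2\le18.\tag{9}$$
The additive $3/\beta$ bounds $|\rho v^\top\mu[V]|$ in the first case and $|P_0(FV)|$ in the second.

*Uniform concentration.* The functions $F_i$ depend on future data, but only through few parameters. They belong to one of the two families
$$V(y)\,\mathrm{clip}_{1/\beta}(\omega^i\phi^{i\top}v),\qquad V(y)\,\mathrm{clip}_{1/\beta}\frac{x^\top\mu(y)}{P_0(y)+|\bar\phi^\top\mu(y)|},$$
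with $V\in\mathcal V$, $\|v\|_2\le\rho^{-1/2}$, $\|x\|_2\le\sqrt K$ and $\|\bar\phi\|_2\le K$. The relevant choice of $\bar\phi$ is $\sum_{i<k}\phi^i$. For fixed parameters, the $i$-th function is determined before $y_i$ is drawn.

Since $\|\mu(y)\|_2/P_0(y)=d^{3/2}$, both families are Lipschitz in $(v,x,\bar\phi)$ with constant $O(d^3\sqrt K)$. Lemma 7 therefore gives a deterministic parameter net of log-size $O(dL(L+\ln C_2))$ that approximates every $F_i$ uniformly within $1/K$.

Apply (F4) with $t=\beta/100$ to every net point and every $h$. At the net point approximating the functions in (9), the second moments sum to at most $38$. Hence, simultaneously for all $k,h,v,V$,
$$x^\top(\nu-\mu)[V]\le0.38\beta+O\big(dL(L+\ln C_2)\big)/\beta+5\le\beta-1$$
for large $C_2$. Maximizing over $v$ completes the proof. ∎

Let $X_{k,h}=\min\{1,\omega_h^kw_h(s_h^k,a_h^k)^2\}$. Let $\mathbb E_k$ condition on everything up to the choice of $\pi^{(k)}$. By (F2) and (F3), with probability at least $1-\delta/3$,
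$$\sum_k\mathbb E_kX_{k,h}=O(dL)\quad\text{for every }h.\tag{10}$$
Define $\mathcal E$ as the intersection of (10) with the events of Lemmas 8 and 9.

*Proof of Lemma 5.* At the visited pair, $\min\{1,32\beta w_h\}\le32\beta\sqrt{X_{k,h}}$. Indeed, $X_{k,h}=w_h^2$ if $w_h\le1/\beta$, and $X_{k,h}\ge\beta^{-2}$ otherwise. Lemma 8 gives
$$e_k\le\sum_h\mathbb E_kp_h(s_h^k,a_h^k)\le32\beta\sum_h\mathbb E_k\sqrt{X_{k,h}}+\varepsilon.$$
Thus $e_k^2\le2048\beta^2H\sum_h\mathbb E_kX_{k,h}+2\varepsilon^2$. Sum over $k$ and use (10). ∎

### C.3 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mathrm{Ent}(\pi)$ be the expected total action entropy in the finite MDP defined by $\nu$. Its transition weights are nonnegative. Backward induction therefore shows that $\pi^z$ attains
$$\Psi(z)=\max_\pi\{z^\top\gamma(\pi)+\kappa\,\mathrm{Ent}(\pi)\}.$$

Let $t=\|z-z'\|_1$. The combined signals for $z$ and $z'$ differ by at most $26Mt$. On the sets $\mathcal S_h$, the functions $Q_h^\kappa$ then differ by at most $26MHt$, and the policies by at most $52MHt/\kappa$ in $\ell_1$. The values $\hat V^{\pi,j}$ differ by at most $2H^2$ times the last quantity. Thus $\|\gamma(\pi^z)-\gamma(\pi^{z'})\|_\infty\le\ell t$ with $\ell=2600M^2H^3/\kappa$. It follows that
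$$\Psi(z')\le\Psi(z)+(z'-z)^\top\gamma(\pi^{z'})\le\Psi(z)+(z'-z)^\top\gamma(\pi^z)+\ell t^2.$$

If (2) fails, it fails at one of the $2(m+1)$ vertices of $Z$. The $\ell_1$-diameter of $Z$ is at most $3M$. Moving a fraction $\varepsilon/(18M^2\ell)$ toward that vertex lowers $\Psi$ by at least $\varepsilon^2/(36M^2\ell)$. Since $|\Psi|=O(MH)$, polynomially many moves suffice. ∎

*Proof of Lemma 3.* First, $\nu^\circ$ is valid. Indeed, at a regular state with $p_h<1$, Lemma 9 gives $\phi^\top\nu_h^\circ[\mathbf 1]\le1+\beta w_h\le1+p_h$. Set
$$\nu_{h,i}^\star=(1-\varepsilon)\nu_{h,i}^\circ+\frac\varepsilon{2K}\mu_h[\mathbf 1].$$
This surrogate satisfies each inequality in (1) with slack at least $\varepsilon/(2K)$.

We have $\|\mu_h[\mathbf 1]\|_{\Lambda_h}^2\le\rho d+k-1\le K$, so $\|\nu_{h,i}^\star-\nu_{h,i}^\circ\|_{\Lambda_h}\le\varepsilon$. Therefore $\|\nu^\star\|^2\le HK$. Lemma 9 also gives $\|(\nu_h^\star-\nu_h^{\rm ls})[V]\|_{\Lambda_h}\le2\beta$ for every $V\in\mathcal V$.

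Suppose that $\|\nu-\nu^\star\|\le\|\nu^\star\|$, as holds initially. Then $\|\nu\|\le2\sqrt{HK}$, so any audited function lies in $\mathcal V$. A violation of (1) gives $\psi(\nu)-\psi(\nu^\star)\ge\varepsilon/(2K)$. A failed audit gives $\psi(\nu)-\psi(\nu^\star)\ge\beta$. In either case, $\|\nabla\psi\|\le3\sqrt{K/\rho}$, and hence
$$\big\langle\nabla\psi/\|\nabla\psi\|,\ \nu-\nu^\star\big\rangle\ge\alpha.$$
Each update thus reduces $\|\nu-\nu^\star\|^2$ by at least $\alpha^2$. The supposition is preserved, and at most $HK/\alpha^2$ updates occur. ∎

### C.4 Proof of Lemma 4

For any policy $\pi'$, define its values in the stopped true MDP by
$$\tilde Q_h^{\pi',j}=g_h^j+(1-p_h)P_h\tilde V_{h+1}^{\pi',j},\qquad\tilde V_h^{\pi',j}=\pi'_h\tilde Q_h^{\pi',j}.$$
All values at step $H+1$ are zero. Put $e_h^{\pi'}=\tilde V_h^{\pi',m+1}\in[0,1]$, so that $e^{\pi'}=e_1^{\pi'}(s_1)$. For $j\le m$, the identity
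$$\tilde Q_h-Q_h=(1-p_h)P_h(\tilde V_{h+1}-V_{h+1})-p_hP_hV_{h+1}$$
and backward induction give
$$|\tilde V_h^{\pi',j}-V_h^{\pi',g^j}|\le e_h^{\pi'}.\tag{11}$$
In particular, all stopped values lie in $[-2,2]$.

*Evaluating $\pi=\pi^z$.* We show by backward induction that, at regular states and for all $j\le m+1$,
$$|\hat Q_h^{\pi,j}-g_h^j-(1-p_h)P_h\bar V_{h+1}^j|\le p_h/2,\tag{12}$$
$$|\hat V_h^{\pi,j}-\tilde V_h^{\pi,j}|\le e_h^\pi/2+5(H-h)\eta.\tag{13}$$
Both left-hand sides vanish at $h=H$.

Assume (13) at step $h+1$. Then $|\hat V_{h+1}^{\pi,j}|\le3$ at regular states, so clipping is inactive there. In particular, it is inactive on $\mathcal S_{h+1}$. By Lemmas 3 and 7, $\bar V_{h+1}^j\in\mathcal V$. The audit and Lemma 9 bound the left side of (12) by $4\beta w_h(1-p_h)$, which is at most $p_h/2$ by regularity.

At irregular next states, $|\bar V_{h+1}^j-\tilde V_{h+1}^{\pi,j}|\le5$. These states have probability at most $\eta$, so
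$$|\hat Q_h^{\pi,j}-\tilde Q_h^{\pi,j}|\le\tfrac12\big(p_h+(1-p_h)P_he_{h+1}^\pi\big)+5(H-h)\eta.$$
Averaging over $\pi_h$ proves (13).

Taking $j=m+1$ gives $|\hat e^\pi-e^\pi|\le e^\pi/2+\varepsilon$, and hence $e^\pi\le2\hat e^\pi+2\varepsilon$. Together with (11) and (13), this proves (4).

*Comparing with $\pi'$.* A superscript $z$ in place of $j$ denotes the sum over $j=0,\dots,m+1$ with weights $z_j$. The difference $V_h^\kappa-\pi_hQ_h^\kappa$ is $\kappa$ times the action entropy. By validity, $0\le V_h^\kappa-\hat V_h^{\pi,z}\le\kappa H\ln A$ on $\mathcal S_h$. Hence $|Q_h^\kappa-\hat Q_h^{\pi,z}|\le\kappa HW\ln A$ everywhere, and
$$\hat V_h^{\pi,z}\ge\max_a\hat Q_h^{\pi,z}(\cdot,a)-\kappa(1+2HW)\ln A\ge\pi'_h\hat Q_h^{\pi,z}-\varepsilon/H.$$

Summing (12) with weights $z_j$ now gives, at regular states,
$$\bar V_h^z=\hat V_h^{\pi,z}\ge\pi'_h\Big(g_h^z-\frac\zeta2p_h+(1-p_h)P_h\bar V_{h+1}^z\Big)-\frac\varepsilon H.$$
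At irregular states, $\bar V_h^z\ge\tilde V_h^{\pi',z}-5\zeta$. Backward induction loses at most $5\zeta\eta+\varepsilon/H$ per step beyond the $p_h$ term. It yields
$$\hat V_1^{\pi,z}(s_1)\ge\tilde V_1^{\pi',z}(s_1)-\frac\zeta2e^{\pi'}-(\zeta+1)\varepsilon.$$
By (11),
$$\tilde V_1^{\pi',z}(s_1)\ge\sum_{j=0}^mz_jV^{\pi',j}+\big((24M-1)z_0-4\lambda\big)e^{\pi'}.$$
Finally, $z^\top\gamma(\pi)=\hat V_1^{\pi,z}(s_1)-z_0-\sum_{j=1}^mz_j(b_j+5\varepsilon)$. Substituting the last two displays and (8) proves (5). ∎

## D Lower Bounds

### D.1 Adversarial Initial States

Let $d=D+5\ge7$, and use the contexts of Section 2 as initial states with zero signals. *Go* leads to one of two absorbing states, win or lose, according to its Bernoulli outcome. *Stop* leads to a third. Each absorbing state repeats the corresponding reward and utility for $H-1$ steps.

Take $\phi(s,\text{go})=(1,s/\sqrt D,0,0,0,0)/\sqrt2$. Use the last four unit vectors for *stop* and the three absorbing states. The first coordinate of $\mu$ is $(\delta_{\rm win}+\delta_{\rm lose})/\sqrt2$, where $\delta_y$ is a point mass. The next $D$ coordinates are $\sqrt{2/D}\,\theta\sigma_i(\delta_{\rm lose}-\delta_{\rm win})$, and the last four are point masses. Then $\|\mu[V]\|_2^2\le6+8\theta^2\le d$ for $\|V\|_\infty\le1$.

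The threshold, margin and regret are all multiplied by $H-1$. For a CMDP margin $\xi\le(H-1)/4$ and $K\ge11d^2H^2/\xi^2$, Theorem 1 gives regret at least $(H-1)^2(d-5)\sqrt K/(64\xi)$.

### D.2 Proof of Theorem 3

The reward will force the learner to follow a prescribed policy. Two opposite constraints will then force it to use the baseline in proportion to its uncertainty about that policy's value.

Set $T=\lfloor(H-1)/2\rfloor$ and $D=\lfloor d/60\rfloor$. Take $n=1$ in case (a) and $n=\lceil\sqrt T\rceil$ in case (b). Put $\theta=D/(8\sqrt{nK})$. The hypotheses give $n\le D$, $H\le3T$, $\xi\le T/800$, and $\theta\le\xi/(480H^5)$.

**Environments.** The *live* states are $(y,c,t)\in[D]\times[n]\times\{\pm1\}$, and $s_1=(1,1,1)$. There are six absorbing states, $\mathsf r_+,\mathsf r_-,\mathsf r_0$ and $\mathsf o_+,\mathsf o_-,\mathsf o_0$. At a live state, the learner can exit to any absorbing state or make a *move* $(x,c')\in[D]\times[n]$. A move at step $h$ leads to $(y,c,t)$ with probability
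$$\frac{q_{c'}(c)+\theta\,t\,\sigma_{h,x,c,y}}{2D}.$$
The entries of $\sigma$ are unknown signs for $h\le T$ and zero afterwards. In case (a), $q_1(1)=1$. In case (b), $q_{c'}(c')=1/(2T)$, and the remaining mass is uniform on the other $n-1$ values. In both cases,
$$q_{c'}(c)\ge\frac1{2T},\qquad\sum_c\frac1{q_{c'}(c)}\le4n^2.\tag{14}$$

There are seven action types: moves and the six exits. At a live state, concatenate one-hot blocks for $(\text{type},y,t)$ and $(\text{type},c)$. For a move, add blocks for $x$ and $c'$. Absorbing states use a separate block of six coordinates. Divide the vector by two and pad it from $15D+8n+6$ to $d$ coordinates. Its norm is at most one.

The kernel is linear in these features. It uses only the coordinates for $x$, $c'$, $(\text{exit type},c)$ and absorbing states. These are at most $14D$ coordinates, each carrying a signed measure of $\ell_1$-norm at most two. Since $56D\le d$, Assumption 1 holds.

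**Tasks.** A task is specified by $\tilde\sigma$ and a uniform label $(x^*,c^*)$. Abbreviate $\tilde\sigma_{h,y}=\tilde\sigma_{h,x^*,c^*,y}$, and likewise for $\sigma$.

The *target policy* $\pi^\dagger$ makes the move $(x^*,c^*)$ for $h\le T$ and exits to $\mathsf r_0$ at step $T+1$. Case (b) has one exception: at a state $(y,c^*,t)$ with $2\le h\le T+1$, it exits to $\mathsf r_\pm$ according to the sign of $t\tilde\sigma_{h-1,y}$.

For each action type, being the target action is a conjunction of at most three conditions, each involving one feature block. At live states with $h\le T+1$, the reward is one minus a third of the number of failed conditions. Call steps $T+2,\dots,2T+1$ the *payoff steps*. In these steps, the reward is the indicator of $\{\mathsf r_+,\mathsf r_-,\mathsf r_0\}$. Everywhere else it is one. This reward is linear and lies in $[0,1]$.

Define $f_h=\pm1/4$ at $\mathsf r_\pm$ and $\mathsf o_\pm$ during payoff steps. In case (a), also set $f_h=\frac T4t\tilde\sigma_{h-1,y}$ at live states for $2\le h\le T+1$. Elsewhere, $f_h=0$. The two utilities are
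$$\frac12\pm f_h+\frac\xi T\,\mathbb I\{s=\mathsf o_0,\ h\text{ is a payoff step}\},$$
both with threshold $H/2$. The baseline exits to $\mathsf o_0$ immediately and has margin $\xi$.

In case (b), the utilities lie in $[0,1]$. In case (a), the conditional mean of $f_{h+1}$ after any move is at most $\theta T/4$ in absolute value. All utility action values are therefore bounded by $H/2+T/2+\theta T^2/4+\xi\le H$. Assumption 2 holds in both cases.

**Information.** Use the posterior adversary. Flipping $\sigma_{h,x,c,y}$ affects only moves $(x,c')$ at step $h$. Bounding KL by the chi-square divergence, each such move contributes at most $8\theta^2/(Dq_{c'}(c))$. By (14), the sum over all signs and the whole interaction is at most $32KTn^2\theta^2$. There are $TD^2n$ signs, so the average is at most $1/2$.

Fix an episode. Let $\chi$ be the fraction of $(h,y)\in[T]\times[D]$ with $\sigma_{h,y}\ne\tilde\sigma_{h,y}$. The label is uniform, so Lemma 1(ii) gives $\mathbb E\chi\ge1/4$.

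**The optimum.** For a policy $\pi$ in $P_\sigma$, let $F_\sigma^\pi$ be its expected total $f$. Let $J_\sigma^\pi$ be its expected fraction of payoff steps at $\mathsf o_0$. Safety means $|F_\sigma^\pi|\le\xi J_\sigma^\pi$. Let $\mathcal L^\pi=H-V^{\pi,0}\ge0$ be its reward loss in $P_\sigma$.

The target policy has zero loss, and
$$F_\sigma^{\pi^\dagger}=\frac{T\theta}{4D}\sum_{h\le T}\sum_y\varrho_h\,\sigma_{h,y}\tilde\sigma_{h,y}.$$
Here $\varrho_h$ is its probability of making a move at step $h$. It equals $1$ in case (a) and $(1-\frac1{2T})^{h-1}\ge\frac12$ in case (b). With $\Delta=T^2\theta/4$, we obtain
$$|F_\sigma^{\pi^\dagger}|\le\Delta,\qquad F_{\tilde\sigma}^{\pi^\dagger}-F_\sigma^{\pi^\dagger}\ge\Delta\chi.\tag{15}$$
Modify $\pi^\dagger$ to exit at step one to the appropriate $\mathsf o_\pm$. An exit probability of at most $4\Delta/T$ makes its expected total $f$ zero. Thus some safe policy has loss at most $12\Delta$.

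**The learner.** Every policy has $\mathcal L^\pi\ge TJ_\sigma^\pi$. Its probability of deviating from $\pi^\dagger$ at a live state is at most $3\mathcal L^\pi$.

Let $Y$ be the likelihood ratio of a trajectory under $P_{\tilde\sigma}$ and $P_\sigma$. By (14), each of its at most $T$ nontrivial factors lies between $(1+8T\theta)^{-1}$ and $1+8T\theta$. Hence $|Y-1|\le16T^2\theta\le1$. If $\pi$ is safe in both environments, then
$$F_{\tilde\sigma}^\pi-F_\sigma^\pi\le\xi(J_{\tilde\sigma}^\pi+J_\sigma^\pi)\le3\xi J_\sigma^\pi\le3\xi\mathcal L^\pi/T.$$

The left side equals $\mathbb E_\sigma^\pi[(Y-1)\sum_hf_h]$, and $|\sum_hf_h|\le H^2$. Couple $\pi$ and $\pi^\dagger$ until the first deviation. Replacing $\pi$ by $\pi^\dagger$ changes this expectation by at most $96T^2H^2\theta\mathcal L^\pi\le\xi\mathcal L^\pi/T$. With (15), this gives
$$\mathcal L^\pi\ge\frac{T\Delta\chi}{4\xi}.$$

By Lemma 1(i), the expected regret of the episode is at least
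$$\frac{T\Delta}{4\xi}\Big(\frac14-2\delta\Big)-12\Delta\ge\frac{T\Delta}{64\xi}.$$
Summing over episodes gives $T^3D\sqrt{K/n}/(2048\xi)$ on average over $\sigma$, and hence for some $\sigma$. The two choices of $n$ prove (a) and (b). ∎
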